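# Semi-discrete Gromov-Wasserstein Distances on Arbitrary Metric Measure Spaces: Gromov-Monge Maps and Limit Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov-Wasserstein (GW) distance compares two metric measure spaces through a coupling of least distortion. We prove that, for any two spaces and any exponents, each optimal coupling is concentrated on a set that contains no rectangle $\{x,x'\}\times\{y,y'\}$. This settles the Monge problem in the semi-discrete regime: every optimal plan from an atomless space to a purely atomic one is induced by a map. No Euclidean structure, density, or condition on the position of the atoms is needed. For Mémoli's original distance of order $q\ge2$, we extend the conclusion to all targets of packing dimension less than $1/2$, with the atomless source still arbitrary. Finally, we obtain the $\sqrt n$-limit distribution of the empirical semi-discrete GW cost on a general metric space, for all exponents, under a moment condition and a weak form of connectedness.

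## 1 Introduction

Given metric measure (mm) spaces $(\mathcal X,\mathsf d_{\mathcal X},\mu_0)$ and $(\mathcal Y,\mathsf d_{\mathcal Y},\mu_1)$ and exponents $p,q>0$, the $(p,q)$-Gromov-Wasserstein (GW) distance [17, 25] is defined by

$$\mathsf D_{p,q}(\mu_0,\mu_1)^q=\inf_{\pi\in\Pi(\mu_0,\mu_1)}\iint\left|\mathsf d_{\mathcal X}^p(x,x')-\mathsf d_{\mathcal Y}^p(y,y')\right|^q d\pi(x,y)\,d\pi(x',y'),\tag{1}$$

where the infimum runs over couplings. Mémoli's original distance is the case $p=1$. A basic question, raised in [18], is when (1) is solved by a deterministic coupling, that is, by a Gromov-Monge map.

Rioux, Goldfeld, and Kato [20, 21] studied this question in the semi-discrete regime. They take $p=q=2$, Euclidean spaces, an absolutely continuous $\mu_0$ with bounded support, and a finitely supported $\mu_1$. Theorem 2 in [20] produces a Gromov-Monge map under a nondegeneracy condition, which holds when the centered atoms have pairwise distinct norms. Theorem 5 in [20] gives the limit distribution of the empirical cost when these norms are distinct and $\mathrm{spt}(\mu_0)$ has connected interior and negligible boundary. The norm condition already fails for two atoms of equal mass. Both proofs rest on a finite-dimensional variational formula [28], which is not available for general metrics.

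We work with arbitrary mm spaces and prove the following.

1. For all $p,q$, every optimal plan is concentrated on a set without rectangles (Theorem 1). Hence *every* optimal plan is induced by a map when $\mu_0$ is atomless and $\mu_1$ is purely atomic (Theorem 2). The hypothesis on $\mu_0$ cannot be weakened.
2. For $p\le1<q$, the same conclusion holds for uncountable targets of small packing dimension (Theorems 2 and 3). This extension fails for $p=q=2$ (Proposition 1).
3. For finite targets and all $p,q$, the empirical cost has a $\sqrt n$-limit distribution under hypotheses strictly weaker than those of Theorem 5 in [20] (Theorem 4).

The structural results come from the second variation of (1). They have no counterpart in linear optimal transport, where all couplings of an atomless measure with a two-point measure can be optimal.

**Literature review.** For the Euclidean $(2,2)$ problem, Sturm [25] found optimal maps under rotational symmetry. Dumont, Lacombe, and Vialard [8] found optimal 2-maps, and optimal maps under a rank condition. Huang, Sun, and Yang [11] showed that every optimal plan is a map if $\mu_0$ has a density on $\mathbb R^{d_0}$ and $\mu_1$ lives on $\mathbb R^{d_1}$ with $d_0>d_1$, and gave a counterexample for $d_0=d_1=1$. Their theorem allows general diffuse targets, so it neither contains nor is contained in ours. If the target is finite and the objective depends on finitely many moments of the plan, the existence of *one* optimal map also follows from the theorem of Dvoretzky, Wald, and Wolfowitz [9]. That argument says nothing about the other optimizers and does not cover general metrics. Monge theorems for problems in which the second marginal is itself optimized appear in [1, 6, 19]. On finite spaces, concavity of the objective has been used to obtain sparse or deterministic solutions [16, 27]. Our starting point is a local form of this idea: the objective is always strictly concave in certain four-point directions.

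On the statistical side, convergence rates for empirical GW costs are studied in [12, 15, 28]. Limit distributions are known for semi-discrete optimal transport [7], for the Euclidean $(2,2)$ problem [20, 21], and for two finite spaces [22]. On a general metric space the semi-discrete problem is related to Max-Cut, for which He [10] and Bender and Krauthgamer [4] recently proved an $O(n^{-1/2})$ sampling error. We borrow from [10] the idea of truncating the spectrum of the kernel near the level $n^{-1/2}$ and treating the remainder as in Rudelson and Vershynin [23]. To identify a limit distribution, the errors must be reduced to $o(n^{-1/2})$ and the marginal constraint must be accounted for.

## 2 Notation and preliminaries

An mm space is a complete separable metric space with a Borel probability measure. Products carry the maximum metric. We write $\mu(f)=\int f\,d\mu$ and $M_r(\mu)=\int \mathsf d^r(x_0,\cdot)\,d\mu$, where $x_0$ is any base point. Throughout, $M_{pq}(\mu_0)$ and $M_{pq}(\mu_1)$ are finite. We set $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$.

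The upper box dimension of a compact set $A$ is $\limsup_{\delta\downarrow0}\log \mathcal N(A,\delta)/\log(1/\delta)$, where $\mathcal N(A,\delta)$ is its $\delta$-covering number. The packing dimension $\dim_P A$ of any set $A$ is the infimum of those $s$ for which $A$ is covered by countably many compact sets of upper box dimension at most $s$. It follows from the definition that $\dim_P(A\times A)\le2\dim_PA$.

The symbols $o_P$ and $O_P$ refer to outer probability where necessary.

### 2.1 Optimal transport

Let $\mathcal Y=\{1,\dots,N\}$, suppose that $w_i=\mu_1(\{i\})>0$ for all $i$, and let $c$ be a measurable cost with $\max_i|c(\cdot,i)|\le F\in L^2(\mu_0)$. Semi-discrete duality states that

$$\min_{\pi\in\Pi(\mu_0,\mu_1)}\int c\,d\pi=\max_{z\in\mathbb R^N,\ z_N=0}\Big\{\mu_1(z)+\int\min_{i}\{c(x,i)-z_i\}\,d\mu_0(x)\Big\}.\tag{2}$$

It follows from the minimax theorem on the weakly compact convex subset of $L^2(\mu_0;\mathbb R^N)$ formed by the functions with values in the probability simplex. The dual objective is at least $-\mu_0(F)$ at $z=0$, and it is at most $\mu_0(F)-(\min_i w_i)(\max_i z_i-\min_i z_i)$ in general. So the maximum is attained, and every maximizer satisfies

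$$\|z\|_\infty\le 2\mu_0(F)/\min_iw_i.\tag{3}$$

We also use the following consequence of Kellerer's duality theorem [13].

**Lemma 1** (Proposition 2.1 in [2])**.** *Let $(\mathcal Z_i,\nu_i)$, $i=1,\dots,k$, be Polish probability spaces, and let $B\subset\prod_i\mathcal Z_i$ be Borel. Either some coupling of $\nu_1,\dots,\nu_k$ gives $B$ positive mass, or there are $\nu_i$-null sets $E_i$ such that each point of $B$ has its $i$-th coordinate in $E_i$ for some $i$.*

### 2.2 Gromov-Wasserstein distance

For $\zeta=(x,y)$ and $\zeta'=(x',y')$, let $L(\zeta,\zeta')=|\mathsf d^p_{\mathcal X}(x,x')-\mathsf d^p_{\mathcal Y}(y,y')|^q$. For a signed measure $H$ with finite moments of order $pq$ and a coupling $\pi$, set

$$Q(H)=\iint L\,dH\,dH,\qquad c_\pi(\zeta)=\int L(\zeta,\zeta')\,d\pi(\zeta').$$

The function $c_\pi$ is continuous by dominated convergence, and

$$Q(\pi+tH)=Q(\pi)+2t\int c_\pi\,dH+t^2Q(H).\tag{4}$$

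Abbreviate $\Pi=\Pi(\mu_0,\mu_1)$, and let $\Pi^\star$ be the set of optimal plans, that is, of minimizers of $Q$ over $\Pi$. It is nonempty by weak compactness of $\Pi$ and lower semicontinuity of $Q$. By (4), each $\pi\in\Pi^\star$ also solves the linear transport problem with cost $c_\pi$.

## 3 Structural properties

A *rectangle* is a set $\{x,x'\}\times\{y,y'\}\subset\mathcal X\times\mathcal Y$ with $x\ne x'$ and $y\neq y'$. Our first result applies to every GW problem.

**Theorem 1** (Absence of rectangles)**.** *For any two mm spaces and any $p,q>0$, each $\pi\in\Pi^\star$ is concentrated on a Borel set that contains no rectangle.*

The reason is that $Q$ is strictly negative on the signed measure with alternating unit masses at the corners of a rectangle. Appendix A.1 turns this observation into an admissible perturbation of $\pi$ by means of Lemma 1, following the way that lemma is used for linear problems in [2, 3]. The theorem concerns a set of full measure and makes no claim about the closed support of $\pi$.

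Theorem 1 says that two distinct points of the target share at most one point of the source. This leads to our main result.

**Theorem 2** (Gromov-Monge maps)**.** *Let $\mu_0$ be atomless. Every optimal plan for* (1) *is induced by a Borel map $T:\mathcal X\to\mathcal Y$ in each of the following cases.*

1. *The measure $\mu_1$ is purely atomic, and $p,q>0$ are arbitrary.*
2. *The exponents satisfy $p\le1<q$, and $\mu_1$ is concentrated on a Borel set of packing dimension less than $\theta/2$, where $\theta=p\,(1\wedge(q-1))$.*

Point 1 removes the restrictions on the spaces, the exponents, the density, and the atoms from the existence statement of Theorem 2 in [20], and it applies to all optimizers. If $\mu_0$ has an atom of mass $a$, no map sends it to the uniform measure on more than $1/a$ points. Hence *an mm space admits a Gromov-Monge map to every finite mm space if and only if it is atomless.*

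Point 2 needs a further argument, because an uncountable target has room for an uncountable family of distinct pairs. Write $(\pi_x)_{x\in\mathcal X}$ for the disintegration of $\pi$ over $\mu_0$. The next result shows that the pairs between which mass is split cannot form a small set.

**Theorem 3** (Dimension of splitting)**.** *Let $\mu_0$ be atomless, $p\le1<q$, $\theta=p\,(1\wedge(q-1))$, and $\pi\in\Pi^\star$. If a Borel set $Z\subset\mathcal Y\times\mathcal Y$ misses the diagonal and $\dim_PZ<\theta$, then $\pi_x\otimes\pi_x(Z)=0$ for $\mu_0$-almost every $x$.*

The proof, in Appendix A.2, groups the source points that are split between nearly the same two targets. When mass is exchanged within such a group, the first-order cost is proportional to the spread of the group in $\mathcal X$. Optimality then allows the spread to shrink only by a summable proportion from one scale to the next, whereas Theorem 1 forces it to vanish. Only ratios of spreads enter, so no assumption on the dimension of $\mathcal X$ is required. Theorem 2 is deduced in Appendix A.3.

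The following examples show the limits of these results. Like Example 2.1 in [11], they double the target by a random sign.

**Proposition 1** (Sharpness)**.** *Let $\mathcal X=\mathbb R$, let $S\sim\mu_0$, and let $\varepsilon$ be a uniform sign independent of $S$. In each case below, every optimal coupling $(X,S,\varepsilon)$ satisfies $X=S$ almost surely or $X=-S$ almost surely. In particular, no Gromov-Monge map exists.*

1. *$p=q=2$, $\mu_0$ is any compactly supported law with mean $0$ and variance $1$, and $\mu_1$ is the law of $(S,\varepsilon/2)$ in the Euclidean plane.*
2. *$p=1$, $q=2$, $\mu_0$ is uniform on $[-\frac12,\frac12]$, and $\mu_1$ is the law of $(S,\varepsilon)$ on $\mathbb R\times\{\pm1\}$ with the metric $|s-s'|+\frac1{100}\mathbb 1_{\{\varepsilon\ne\varepsilon'\}}$.*

The proof is in Appendix A.4. In the first example, $\mu_0$ may be an atomless measure on a Cantor set of packing dimension zero. So for the $(2,2)$ problem, countability of the target cannot be replaced by any bound on its dimension. In the second example the split pairs form a set of dimension $1=\theta$, so Theorem 3 is sharp for $(p,q)=(1,2)$.

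**Remark 1** (Finite spaces)**.** Let $|\mathcal X|=n$ and $|\mathcal Y|=N$, with fully supported measures, and let $k_x\geq 1$ be the number of nonzero entries in row $x$ of an optimal plan. Theorem 1 gives $\sum_xk_x(k_x-1)\le N(N-1)$. Thus at most $N(N-1)/2$ source points are split, however large $n$ is. By the Cauchy-Schwarz inequality, the plan also has at most $n+N\sqrt n$ nonzero entries. These bounds hold for every optimizer and do not require the conditional definiteness assumed in [27].

## 4 Statistical properties

In this section $\mathcal Y=\{1,\dots,N\}$ carries an arbitrary metric and $\mu_1$ has positive weights. Let $\hat\mu_{0,n}$ and $\hat\mu_{1,n}$ be the empirical measures of two independent i.i.d. samples $X_1,\dots,X_n\sim\mu_0$ and $Y_1,\dots,Y_n\sim\mu_1$.

### 4.1 Potentials

**Assumption 1.** *$M_{2pq}(\mu_0)<\infty$, and no subset of $\mathrm{spt}(\mu_0)$ that is both relatively open and closed has $\mu_0$-mass equal to $\mu_1(I)$ for some $\emptyset\ne I\subsetneq\mathcal Y$.*

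The second condition is automatic when $\mathrm{spt}(\mu_0)$ is connected. In the setting of Theorem 5 in [20], the support is bounded and is the closure of its connected interior, so Assumption 1 holds there. Conditions of this kind are known to give uniqueness of Kantorovich potentials [24]. Appendix A.5 contains the short proof of the version we need.

**Proposition 2** (Uniqueness of potentials)**.** *Under Assumption 1, for each $\pi\in\Pi$ the dual problem in* (2) *with cost $c_\pi$ has a unique maximizer $z^\pi$.*

Let $\varphi^\pi(x)=\min_i\{c_\pi(x,i)-z_i^\pi\}$. By dominated convergence, $\varphi^\pi(x)/\mathsf d^{pq}_{\mathcal X}(x_0,x)\to1$ as $\mathsf d_{\mathcal X}(x_0,x)\to\infty$. The moment condition in Assumption 1 is therefore exactly the requirement that $\varphi^\pi\in L^2(\mu_0)$.

### 4.2 Limit distribution theory

**Theorem 4** (Limit distribution on general spaces)**.** *Let $p,q>0$ and suppose that Assumption 1 holds. Then $\{\varphi^\pi:\pi\in\Pi\}$ is $\mu_0$-Donsker, and*

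$$\sqrt n\left(\mathsf D_{p,q}(\hat\mu_{0,n},\hat\mu_{1,n})^q-\mathsf D_{p,q}(\mu_0,\mu_1)^q\right)\xrightarrow{d}2\min_{\pi\in\Pi^\star}\left\{G_{\mu_0}(\varphi^\pi)+G_{\mu_1}(z^\pi)\right\},$$

*where $G_{\mu_0}$ and $G_{\mu_1}$ are independent tight $\mu_0$- and $\mu_1$-Brownian bridges.*

The space $\mathcal X$ may be unbounded and infinite-dimensional, and its covering numbers play no role. For atomless $\mu_0$, the minimum runs over Gromov-Monge maps by Theorem 2. If the optimal plan $\pi$ is unique, the limit is centered normal with variance $4\,\mathrm{Var}_{\mu_0}(\varphi^\pi)+4\,\mathrm{Var}_{\mu_1}(z^\pi)$.

The difficulty is that $Q$ may be indefinite and of infinite rank. In Appendix A.6 we embed plans in a Hilbert space whose norm controls the quadratic term of (4) up to $o_P(n^{-1/2})$. We then pass between population and empirical plans by minimizing with a quadratic penalty, as in Moreau-Yosida regularization. The penalty is large enough to absorb the quadratic term and small enough to leave the potentials asymptotically unchanged.

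## 5 Conclusion

In the semi-discrete GW problem, atomlessness of the source alone forces all optimal plans to be deterministic, whatever the metrics and exponents. For $p\le1<q$, this persists for targets of small dimension. The limit distribution theory likewise extends to general mm spaces.

We leave two questions open. For $(p,q)=(1,2)$, the best possible bound on the dimension of the target in Theorem 2 lies in $[1/2,1]$, and we have not determined it. We also make no claim about limit distributions when the second condition of Assumption 1 fails.

## A Proof of main results

### A.1 Proof of Theorem 1

Apply Lemma 1 to four copies of $(\mathcal X\times\mathcal Y,\pi)$ and the Borel set

$$B=\left\{\big((x,y),(x,y'),(x',y),(x',y')\big):x\ne x',\ y\ne y'\right\}.$$

If the second alternative holds, the complement of a Borel null set containing $E_1\cup\dots\cup E_4$ contains no rectangle, and we are done. Suppose instead that $\gamma(B)>0$ for some coupling $\gamma$.

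Choose a point of $B$ in the support of $\gamma|_B$, with corners determined by $x,x',y,y'$, and let $U_\epsilon$ be the ball of radius $\epsilon$ around it. Then $m_\epsilon=\gamma(B\cap U_\epsilon)>0$. Let $\gamma_1,\dots,\gamma_4$ be the marginals of $m_\epsilon^{-1}\gamma|_{B\cap U_\epsilon}$, so that $m_\epsilon\gamma_i\le\pi$, and put

$$H_\epsilon=\gamma_1-\gamma_2-\gamma_3+\gamma_4.$$

By the definition of $B$, the $\mathcal X$-marginals of $\gamma_1,\gamma_2$ agree, as do those of $\gamma_3,\gamma_4$. The $\mathcal Y$-marginals of $\gamma_1,\gamma_3$ agree, as do those of $\gamma_2,\gamma_4$. Thus both marginals of $H_\epsilon$ vanish, and $\pi\pm\frac12m_\epsilon H_\epsilon\in\Pi$. Adding the two corresponding instances of (4) and using optimality gives $Q(H_\epsilon)\ge0$.

As $\epsilon\downarrow0$, the support of each $\gamma_i$ shrinks to the corresponding corner. With $a=\mathsf d^p_{\mathcal X}(x,x')>0$ and $b=\mathsf d^p_{\mathcal Y}(y,y')>0$, continuity of $L$ yields

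$$Q(H_\epsilon)\to4\left(|a-b|^q-a^q-b^q\right).$$

The limit is negative because $|a-b|<a\vee b$. This is a contradiction. □

### A.2 Proof of Theorem 3

Since $p\le1$, the functions $\mathsf d_{\mathcal X}^p$ and $\mathsf d_{\mathcal Y}^p$ are complete separable metrics, and passing to them divides packing dimensions by $p$. We may therefore assume that $p=1$ and $\theta=1\wedge(q-1)$.

Let $\rho=\int\delta_x\otimes\pi_x\otimes\pi_x\,d\mu_0(x)$. This is a measure on triples $(x,y,y')$ whose $(x,y)$- and $(x,y')$-marginals both equal $\pi$. Suppose, for a contradiction, that $\rho(\mathcal X\times Z)>0$.

*Step 1: Cells.* Let $\Gamma$ be the set given by Theorem 1. By the definition of $\dim_P$ and inner regularity, there is a compact $K\subset\mathcal X\times Z$ with $\rho(K)>0$ such that:

- $(x,y)\in\Gamma$ and $(x,y')\in\Gamma$ for all $(x,y,y')\in K$;
- the projection of $K$ to $\mathcal Y^2$ has upper box dimension less than some $s<\theta$.

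As $\Gamma$ contains no rectangle, the projection to $\mathcal Y^2$ is injective on $K$. By compactness, $x$ is a uniformly continuous function of $(y,y')$ on $K$.

Apply Lemma 4 (Appendix B) to the image of $\rho|_K$ and pull the result back to $K$. We obtain nested finite partitions $\mathcal P_k$ of $K$, a set $G$ with $\rho(G)>0$, and a constant $c>0$. Each $A\in\mathcal P_k$ has diameter at most $\delta_k=2^{2-k}$ in the coordinates $(y,y')$, and either $\rho(A\cap G)=0$ or $\rho(A\cap G)\ge c2^{-ks}$.

Call $A$ *live* in the second case. For a live cell, let $\alpha_A$ be the normalized restriction of $\rho$ to $A\cap G$. It is a convex combination of the measures $\alpha_{A'}$ of the live children $A'$ of $A$. Let $b_A$ be the value of $\mathsf d_{\mathcal Y}(y,y')$ at some point of $A$. All the numbers $b_A$ lie in one compact subinterval of $(0,\infty)$.

*Step 2: Kernel estimates.* Below, $C$ and the constants in $O(\cdot)$ do not depend on $k$ or on the cells. Let $\ell(t)=|t|^q$. On $[-M,M]$, the derivative $\ell'$ is $\theta$-Hölder with constant $C(1+M)^{(q-2)\vee0}$. Hence, for $a,\tilde a,b,\tilde b\in[0,M]$,

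$$|\ell(a-b)-\ell(\tilde a-b)-\ell(a-\tilde b)+\ell(\tilde a-\tilde b)|\le C(1+M)^{(q-2)\vee0}\,|a-\tilde a|\,|b-\tilde b|^\theta.\tag{5}$$

Take the four arguments to be distances to the coordinates of a variable point, and integrate that point against $\pi$, which has finite $q$-th moments. For points in the coordinate projections of $K$, this gives

$$|c_\pi(x,y)-c_\pi(\tilde x,y)-c_\pi(x,\tilde y)+c_\pi(\tilde x,\tilde y)|\le C\,\mathsf d_{\mathcal X}(x,\tilde x)\,\mathsf d_{\mathcal Y}(y,\tilde y)^\theta.\tag{6}$$

Set $\kappa(a,b)=a^q+b^q-|a-b|^q$, so that $\kappa(a,0)=\kappa(0,b)=0$. For arguments in a fixed bounded range,

$$|\kappa(a,b)-\kappa(a,\tilde b)|\le Ca|b-\tilde b|^\theta,\qquad C^{-1}a\le\kappa(a,b_A)\le Ca.\tag{7}$$

The first bound is (5) with $\tilde a=0$. The second holds because $\partial_a\kappa(a,b)=\ell'(a)-\ell'(a-b)$ is continuous and is positive for $b>0$.

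*Step 3: Exchanging mass.* Fix a live $A\in\mathcal P_k$, and let $\alpha,\beta$ be the measures of two live children, possibly equal. With $m=c2^{-(k+1)s}\le1$, we have $m\alpha\le\rho$ and $m\beta\le\rho$. For independent $(x,y,y')\sim\alpha$ and $(\tilde x,\tilde y,\tilde y')\sim\beta$, define

$$r(\alpha,\beta)=\mathbb E\,\mathsf d_{\mathcal X}(x,\tilde x),\qquad \mathsf K_A(\alpha,\beta)=\mathbb E\,\kappa\big(\mathsf d_{\mathcal X}(x,\tilde x),b_A\big).$$

We use the same notation for any two probability measures on $K$. By the triangle inequality, $r(\alpha,\alpha)\vee r(\beta,\beta)\le2r(\alpha,\beta)$. Consider the signed measures

$$H_1=\mathbb E\big[(\delta_x-\delta_{\tilde x})\otimes(\delta_{\tilde y'}-\delta_y)\big],\qquad H_2=\mathbb E\big[(\delta_x-\delta_{\tilde x})\otimes(\delta_{\tilde y}-\delta_{y'})\big].$$

Both have zero marginals. Their negative terms are the laws of $(x,y),(\tilde x,\tilde y')$ and of $(x,y'),(\tilde x,\tilde y)$, respectively, and each of these laws is at most $\pi/m$. Hence $\pi+\frac m2H_i\in\Pi$. Moreover,

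$$H_1+H_2=\mathbb E\big[(\delta_x-\delta_{\tilde x})\otimes\big((\delta_{\tilde y}-\delta_y)+(\delta_{\tilde y'}-\delta_{y'})\big)\big].$$

Optimality, (4), and (6) now give

$$-Q(H_1)-Q(H_2)\le\frac4m\int c_\pi\,d(H_1+H_2)\le Cm^{-1}\delta_k^\theta\,r(\alpha,\beta).\tag{8}$$

Since $L=\mathsf d_{\mathcal X}^q+\mathsf d_{\mathcal Y}^q-\kappa(\mathsf d_{\mathcal X},\mathsf d_{\mathcal Y})$ and $H_i$ has zero marginals,

$$-Q(H_i)=\iint\kappa(\mathsf d_{\mathcal X},\mathsf d_{\mathcal Y})\,dH_i\,dH_i.$$

Expand the right side into sixteen terms. If the two $\mathcal Y$-points of a term are both primed or both unprimed, their distance is at most $\delta_k$ and their signs agree. Otherwise their distance is within $2\delta_k$ of $b_A$ and their signs differ. Replacing these distances by $0$ and $b_A$, respectively, and using (7), we get

$$-Q(H_i)=2\big(2\mathsf K_A(\alpha,\beta)-\mathsf K_A(\alpha,\alpha)-\mathsf K_A(\beta,\beta)\big)+O\big(\delta_k^\theta\,r(\alpha,\beta)\big).$$

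By (7), $r(\alpha,\beta)\le C\,\mathsf K_A(\alpha,\beta)$. Together with (8), this yields

$$2\mathsf K_A(\alpha,\beta)-\mathsf K_A(\alpha,\alpha)-\mathsf K_A(\beta,\beta)\le C2^{-k(\theta-s)}\,\mathsf K_A(\alpha,\beta).\tag{9}$$

*Step 4: Iteration.* Let $R_k$ be the maximum of $\mathsf K_A(\alpha_A,\alpha_A)$ over the live cells $A\in\mathcal P_k$. If $A'$ is a live child of $A$, then $|b_A-b_{A'}|\le2\delta_k$, and (7) gives

$$\mathsf K_A(\alpha_{A'},\alpha_{A'})\le(1+C\delta_k^\theta)\,\mathsf K_{A'}(\alpha_{A'},\alpha_{A'})\le(1+C\delta_k^\theta)R_{k+1}.$$

With $\epsilon_k=C2^{-k(\theta-s)}$, inequality (9) therefore implies $(1-\epsilon_k)\mathsf K_A(\alpha,\beta)\le(1+\epsilon_k)R_{k+1}$. Average over pairs of children using bilinearity of $\mathsf K_A$, and choose $A$ attaining $R_k$. We obtain

$$(1-\epsilon_k)R_k\le(1+\epsilon_k)R_{k+1}.$$

Each $R_k$ is positive, since the $\mathcal X$-marginal of $\alpha_A$ is absolutely continuous with respect to the atomless measure $\mu_0$. As $\sum_k\epsilon_k<\infty$, it follows that $\liminf_kR_k>0$.

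On the other hand, the uniform continuity from Step 1 shows that the $\mathcal X$-diameters of the cells of $\mathcal P_k$ tend to zero uniformly. By (7), $R_k\to0$. This is a contradiction. □

### A.3 Proof of Theorem 2

Let $\pi\in\Pi^\star$. For point 1, take $\Gamma$ from Theorem 1, and for each atom $y$ of $\mu_1$ let $\Gamma_y=\{x:(x,y)\in\Gamma\}$. Any two of these countably many Borel sets share at most one point. The union $E$ of their pairwise intersections is thus countable, and hence $\mu_0$-null. Set $T=y$ on $\Gamma_y\setminus E$, and let $T$ be constant elsewhere. Then $\pi$ is concentrated on the graph of $T$, so $\pi=(\mathrm{Id},T)_\sharp\mu_0$.

For point 2, let $\mu_1(A)=1$ with $\dim_PA<\theta/2$, and apply Theorem 3 to $A\times A$ with the diagonal removed. For almost every $x$, the measure $\pi_x\otimes\pi_x$ is concentrated on the diagonal, so $\pi_x$ is a Dirac mass. Its location defines $T(x)$. □

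### A.4 Proof of Proposition 1

Let $(X,S,\varepsilon)$ be any coupling, denote its cost by $Q$, and let primes indicate an independent copy. Put

$$U=X-S,\qquad V=X+S,\qquad e=\mathbb EU^2\wedge\mathbb EV^2,$$

and $\Delta=(X-X')^2-(S-S')^2=(U-U')(V-V')$. The variables $U,V$ are centered, and $\mathbb EU^2+\mathbb EV^2=4\mathrm{Var}(S)$. Therefore

$$\mathbb E\Delta^2=2\mathbb E[U^2V^2]+2\,\mathbb EU^2\,\mathbb EV^2+4(\mathbb E[UV])^2\ge4\,\mathrm{Var}(S)\,e.\tag{10}$$

In case 1, the squared target distance is $(S-S')^2+\frac12(1-\varepsilon\varepsilon')$. Since $\mathbb E\Delta=0$ and $\mathbb E[\Delta\varepsilon\varepsilon']=-2(\mathbb E[X\varepsilon])^2$,

$$Q=\tfrac12+\mathbb E\Delta^2-2(\mathbb E[X\varepsilon])^2.$$

Also $\mathbb E[X\varepsilon]=\mathbb E[U\varepsilon]=\mathbb E[V\varepsilon]$, so $(\mathbb E[X\varepsilon])^2\le e$. By (10), $Q\ge\frac12+2e$. The coupling $X=S$ has cost $\frac12$, so every optimizer has $e=0$.

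In case 2, let $b=\frac1{100}$, $\Delta_1=|X-X'|-|S-S'|$, and $g(t)=\mathbb E[\varepsilon\mathbb 1_{\{X\le t\}}]$ for $|t|\le\frac12$. The identity $|X-X'|=\int(\mathbb 1_{\{X\le t\}}-\mathbb 1_{\{X'\le t\}})^2dt$ gives

$$Q=\tfrac12b^2+\mathbb E\Delta_1^2+b\,\mathbb E\big[|X-X'|\varepsilon\varepsilon'\big]=\tfrac12b^2+\mathbb E\Delta_1^2-2b\int g^2dt.$$

As $|\Delta|\le2|\Delta_1|$, inequality (10) yields $\mathbb E\Delta_1^2\ge e/12$. Replacing $S$ by $-S$ if necessary, assume that $e=\mathbb EU^2$. The function $g$ is 1-Lipschitz, and $|g(t)|\le\mathbb E|\mathbb 1_{\{X\le t\}}-\mathbb 1_{\{S\le t\}}|$. Hence

$$\int g^2dt\le\mathbb E\int_{X\wedge S}^{X\vee S}|g|\,dt\le\mathbb E\left[|U|\,|g(S)|+\tfrac12U^2\right]\le e+\tfrac12\int g^2dt.$$

Thus $\int g^2dt\le2e$, and $Q\ge\frac12b^2+(\frac1{12}-4b)e$. The coupling $X=S$ has cost $\frac12b^2$, so again every optimizer has $e=0$.

In both cases $e=0$ makes $\varepsilon$ independent of $X$, so the plan is not induced by a map. □

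### A.5 Proof of Proposition 2

Let $z,z'$ be two maximizers. Set $\varphi=\min_i\{c_\pi(\cdot,i)-z_i\}$ and define $\varphi'$ likewise. If $\gamma$ solves the primal problem in (2), then

$$\varphi(x)+z_i=c_\pi(x,i)=\varphi'(x)+z_i'\quad\text{for $\gamma$-almost every }(x,i).$$

The continuous function $h=\varphi-\varphi'$ therefore takes values in the finite set $\{z_i'-z_i:i\in\mathcal Y\}$ almost everywhere, and hence everywhere on $\mathrm{spt}(\mu_0)$. Its zero set is relatively open and closed in $\mathrm{spt}(\mu_0)$, and by the display it has mass $\mu_1(I)$, where $I=\{i:z_i=z_i'\}$. Since $N\in I$, Assumption 1 forces $I=\mathcal Y$. □

### A.6 Proof of Theorem 4

Write $\Pi_n=\Pi(\hat\mu_{0,n},\hat\mu_{1,n})$, $V=\min_\Pi Q$, and $V_n=\min_{\Pi_n}Q$.

#### A.6.1 A Hilbert space embedding

Let $\mathfrak m$ be the product of $\mu_0$ and counting measure on $\mathcal Y$. Each $\pi\in\Pi$ has a density $f_\pi$ with respect to $\mathfrak m$, with values in $[0,1]$. These densities form a closed bounded convex subset of $L^2(\mathfrak m)$. We give $\Pi$ the corresponding weak topology, which is compact and metrizable.

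By Assumption 1, $L\in L^2(\mathfrak m\otimes\mathfrak m)$. Let $(\lambda_k)$ be the nonzero eigenvalues of the associated operator. Let $(e_k)$ be orthonormal eigenfunctions, defined at every point by $e_k(\zeta)=\lambda_k^{-1}\langle L(\zeta,\cdot),e_k\rangle$. Since $\sum_k\lambda_k^2<\infty$, we can choose $s_k>0$ with

$$\sum_ks_k^2<\infty\qquad\text{and}\qquad\lambda_k/s_k\to0.$$

For example, take $s_k^2=\lambda_k^2(\sum_{l\ge k}\lambda_l^2)^{-1/2}$. The second condition is vacuous if the rank is finite. Define

$$\Psi(\zeta)=(s_ke_k(\zeta))_k,\qquad F(x)=\max_i\|\Psi(x,i)\|_{\ell^2}.$$

Then $\mu_0(F^2)\le\sum_ks_k^2<\infty$.

Bessel's inequality $\sum_k\lambda_k^2e_k(\zeta)^2\le\|L(\zeta,\cdot)\|_{L^2(\mathfrak m)}^2$ is an equality almost everywhere, because both sides have the same integral. So there is a Borel set $\mathcal X_0$ of full measure on which $F<\infty$ and such that $L(\zeta,\cdot)=\sum_k\lambda_ke_k(\zeta)e_k$ in $L^2(\mathfrak m)$ for all $\zeta\in\mathcal X_0\times\mathcal Y$. Almost surely, all the $X_a$ lie in $\mathcal X_0$. On $\mathcal X_0\times\mathcal Y$ we have, simultaneously for all $\pi\in\Pi$,

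$$c_\pi=\langle u_\pi,\Psi\rangle,\qquad u_\pi=\big(\lambda_ks_k^{-1}\langle f_\pi,e_k\rangle\big)_k\in\ell^2.$$

Write $\Psi\pi=\int\Psi\,d\pi$. The sequences $\lambda_k/s_k$, $s_k$, and $\lambda_k$ tend to zero. Hence $\pi\mapsto u_\pi$ and $\pi\mapsto\Psi\pi$ are norm continuous on $\Pi$, and $Q$ is continuous on $\Pi$. In particular, $\Pi^\star$ is compact and $U=\max_\Pi\|u_\pi\|<\infty$. For $\pi\in\Pi$ and $\sigma\in\Pi_n$, identity (4) reads

$$Q(\sigma)=Q(\pi)+2\langle u_\pi,\Psi\sigma-\Psi\pi\rangle+Q(\sigma-\pi).\tag{11}$$

**Lemma 2.** *There are positive constants $\epsilon_n\to0$ and random variables $r_n=o_P(n^{-1/2})$ such that, almost surely, for all $\pi\in\Pi$ and $\sigma\in\Pi_n$,*

$$|Q(\sigma-\pi)|\le\epsilon_n\sqrt n\,\|\Psi\sigma-\Psi\pi\|^2+r_n.$$

*Proof.* For $\tau>0$, let $L_\tau=\sum_{|\lambda_k|>\tau}\lambda_ke_k\otimes e_k$ and $R=L-L_\tau$. Set

$$\omega(\tau)=\tau+\sup_{|\lambda_k|>\tau}\frac{\tau|\lambda_k|}{s_k^2}+\tau\sum_{|\lambda_k|>\tau}|\lambda_k|+\|R\|_{L^2(\mathfrak m\otimes\mathfrak m)},$$

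with an empty supremum read as zero. For fixed $k$, the product $\tau|\lambda_k|$ tends to zero with $\tau$, and it is at most $\lambda_k^2$ when $|\lambda_k|>\tau$. Since $\lambda_k^2/s_k^2\to0$ and $\sum_k\lambda_k^2<\infty$, we get $\omega(\tau)\to0$ as $\tau\downarrow0$.

The contribution of $L_\tau$ to $Q(\sigma-\pi)$ has absolute value at most

$$\sum_{|\lambda_k|>\tau}|\lambda_k|\Big(\int e_k\,d(\sigma-\pi)\Big)^2\le\frac{\omega(\tau)}{\tau}\|\Psi\sigma-\Psi\pi\|^2.\tag{12}$$

For the remainder, put $R_{ij}(x,x')=R((x,i),(x',j))$ and use the notation of Lemma 5 (Appendix B). The operator norm of $R$ is at most $\tau$, so $|R_{ij}|_{\mu_0,\mu_0}\le\tau$. Let $\hat\mu'_{0,n}$ be the empirical measure of an independent copy $(X_b')$ of the sample. Applying Lemma 5 in one variable, and then conditionally in the other, gives

$$\mathbb E|R_{ij}|_{\hat\mu_{0,n},\mu_0}\vee\mathbb E|R_{ij}|_{\hat\mu_{0,n},\hat\mu_{0,n}'}\le\tau+8\omega(\tau)n^{-1/2}.$$

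Uniformly in $\pi$ and $\sigma$, we have

$$\Big|\iint R\,d\pi\,d\pi\Big|\le N^2\tau,\qquad\Big|\iint R\,d\sigma\,d\pi\Big|\le\sum_{i,j}|R_{ij}|_{\hat\mu_{0,n},\mu_0}.$$

It remains to bound $\iint R\,d\sigma\,d\sigma$. Writing $\sigma=n^{-1}\sum_a\delta_{X_a}\otimes\sigma_a$ with probability vectors $\sigma_a$,

$$\iint R\,d\sigma\,d\sigma=n^{-2}\sum_{a,b}\sum_{i,j}\sigma_{ai}\sigma_{bj}R_{ij}(X_a,X_b).$$

The part with $a\ne b$ equals four times the average, over all $I\subset\{1,\dots,n\}$, of the part with $a\in I$ and $b\notin I$. For fixed $I$, take the supremum of the absolute value of the latter over all coefficients in $[-1,1]$. Its law is unchanged when $X_b$ is replaced by $X_b'$ for $b\notin I$. After this replacement it is at most $\sum_{i,j}|R_{ij}|_{\hat\mu_{0,n},\hat\mu'_{0,n}}$, as one sees by extending the coefficients by zero and averaging them over repeated sample points.

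For the part with $a=b$, we use

$$\max_{i,j}|R_{ij}(x,x)|\le\mathrm{diam}(\mathcal Y)^{pq}+\sum_{|\lambda_k|>\tau}|\lambda_k|\sum_{l=1}^N e_k(x,l)^2.$$

The $\mu_0$-integral of the right side is at most $\mathrm{diam}(\mathcal Y)^{pq}+\omega(\tau)/\tau$.

Altogether, $\sup_{\pi,\sigma}|\iint R\,d(\sigma-\pi)\,d(\sigma-\pi)|$ is bounded by a random variable $r_n$ with

$$\mathbb Er_n\le C\Big(\tau+\frac{\omega(\tau)}{\sqrt n}+\frac1n+\frac{\omega(\tau)}{\tau n}\Big),$$

where $C$ depends only on $\mathcal Y,p,q$. Take $\epsilon_n=\sup_{t\le n^{-1/2}}\omega(t)^{1/2}$ and $\tau=\epsilon_nn^{-1/2}$. For large $n$ we have $\epsilon_n\le1$, and hence $\omega(\tau)\le\epsilon_n^2$. Then $\sqrt n\,\mathbb Er_n\to0$, and the coefficient in (12) is at most $\epsilon_n\sqrt n$. For the finitely many remaining $n$, enlarge $\epsilon_n$. □

#### A.6.2 The dual process

For $u\in\ell^2$ and $z\in\mathbb R^N$ with $z_N=0$, define on $\mathcal X_0$

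$$\varphi_{u,z}(x)=\min_i\{\langle u,\Psi(x,i)\rangle-z_i\}.$$

Set

$$J(u,z)=\mu_0(\varphi_{u,z})+\mu_1(z),\qquad J_n(u,z)=\hat\mu_{0,n}(\varphi_{u,z})+\hat\mu_{1,n}(z),\qquad W_n=\sqrt n\,(J_n-J).$$

Thus $J(u,\cdot)$ and $J_n(u,\cdot)$ are the population and empirical dual objectives in (2) for the cost $\langle u,\Psi\rangle$. By (3) and the law of large numbers, there is a constant $C_0$ with the following property: with probability tending to one, for all $u$, both objectives attain their maxima and all maximizers satisfy $\|z\|_\infty\le C_0\|u\|$. We work on these events from now on.

Give pairs $(u,z)$ the norm $\|u\|+\|z\|_\infty$. Put $\xi_\pi=(u_\pi,z^\pi)$ and $\Xi=\{\xi_\pi:\pi\in\Pi^\star\}$.

**Lemma 3.**

1. *For every bounded set $\mathcal T$ of pairs, the class $\{\varphi_{u,z}:(u,z)\in\mathcal T\}$ is $\mu_0$-Donsker. The process $W_n$ is asymptotically uniformly equicontinuous in probability on $\mathcal T$, and it converges weakly in $\ell^\infty(\mathcal T)$ to $W(u,z)=G_{\mu_0}(\varphi_{u,z})+G_{\mu_1}(z)$.*
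2. *There are $B_n=O_P(1)$ such that $|W_n(u,z)|\le B_n\|u\|$ whenever $\|z\|_\infty\le C_0\|u\|$.*
3. *The map $\pi\mapsto\xi_\pi$ is continuous on $\Pi$. Moreover, suppose that $\pi_n\in\Pi$ and $u_n\in\ell^2$ are random, that $\|u_n-u_{\pi_n}\|=o_P(1)$, and that $z_n$ maximizes $J(u_n,\cdot)$ or $J_n(u_n,\cdot)$. Then $W_n(u_n,z_n)=W_n(\xi_{\pi_n})+o_P(1)$.*

*Proof.* The central limit theorem in $\ell^2$ applies to $\Psi(X_1,i)$, because $F\in L^2(\mu_0)$. So each class $\{\langle u,\Psi(\cdot,i)\rangle-z_i:(u,z)\in\mathcal T\}$ is Donsker, with bounded means. The pairwise minima of two Donsker classes with bounded means form a Donsker class (Example 2.10.7 in [26]). Iterating this and passing to a subclass proves the Donsker property. The rest of point 1 follows from independence of the samples and the bound

$$|\varphi_{u,z}-\varphi_{u',z'}|\le F\|u-u'\|+\|z-z'\|_\infty.$$

This bound also shows that $J$ is Lipschitz. Point 2 follows from point 1, since $W_n(tu,tz)=tW_n(u,z)$ for $t\ge0$.

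For point 3, suppose first that $\pi_j\to\pi$ and that $z_j$ is a bounded deterministic sequence with $J(\xi_{\pi_j})-J(u_{\pi_j},z_j)\to0$. Every limit point of $(z_j)$ maximizes $J(u_\pi,\cdot)$, so $z_j\to z^\pi$ by Proposition 2. Taking $z_j=z^{\pi_j}$ proves continuity. By compactness of $\Pi$, we also obtain a uniform statement: for $z$ in a fixed bounded set and any $\epsilon>0$, there is $\delta>0$ such that, for all $\pi\in\Pi$,

$$J(u_\pi,z)\ge J(\xi_\pi)-\delta\quad\Longrightarrow\quad\|z-z^\pi\|_\infty\le\epsilon.$$

Now consider the random sequences. With probability tending to one, $(u_n,z_n)$ stays in a fixed bounded set. Since $J$ is Lipschitz and $J_n-J=o_P(1)$ uniformly on bounded sets, comparing $z_n$ with $z^{\pi_n}$ gives $J(u_{\pi_n},z_n)\ge J(\xi_{\pi_n})-o_P(1)$. Hence $z_n-z^{\pi_n}=o_P(1)$, and equicontinuity of $W_n$ completes the proof. □

#### A.6.3 Matching bounds

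Let $t_n=\epsilon_n\sqrt n$, with $\epsilon_n$ from Lemma 2. We show that

$$\sqrt n\,(V_n-V)=2\min_\Xi W_n+o_P(1).\tag{13}$$

The minimum exists because $W_n$ is continuous and $\Xi$ is compact. The plans and vectors chosen below depend on $n$ and on the samples.

*Upper bound.* Choose $\pi\in\Pi^\star$ with $W_n(\xi_\pi)=\min_\Xi W_n$. Let $\sigma$ minimize

$$\langle u_\pi,\Psi\sigma\rangle+\tfrac12t_n\|\Psi\sigma-\Psi\pi\|^2$$

over $\Pi_n$. Put $v=\Psi\sigma-\Psi\pi$, $u=u_\pi+t_nv$, and $h=t_n\|v\|$. The first-order condition says that $\sigma$ solves the empirical linear problem with cost $\langle u,\Psi\rangle$.

Let $z$ maximize $J_n(u,\cdot)$. By (2), $\langle u,\Psi\sigma\rangle=J_n(u,z)$ and $\langle u,\Psi\pi\rangle\ge J(u,z)$. Subtracting gives

$$\langle u_\pi,v\rangle+t_n\|v\|^2\le n^{-1/2}W_n(u,z).\tag{14}$$

Since $\pi$ solves the population linear problem with cost $c_\pi$, we also have $\langle u_\pi,\Psi\pi\rangle=J(\xi_\pi)$ and $\langle u_\pi,\Psi\sigma\rangle\ge J_n(\xi_\pi)$. Hence $\langle u_\pi,v\rangle\ge n^{-1/2}W_n(\xi_\pi)$. Inserting this in (14) and using point 2 of Lemma 3 gives

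$$h^2\le\epsilon_nB_n(2U+h).$$

Therefore $\|u-u_\pi\|=h=o_P(1)$. By (11), Lemma 2, and (14),

$$V_n-V\le Q(\sigma)-Q(\pi)\le2\langle u_\pi,v\rangle+t_n\|v\|^2+r_n\le2n^{-1/2}W_n(u,z)+r_n.$$

Point 3 of Lemma 3 now yields the upper bound in (13).

*Lower bound.* Let $\sigma\in\Pi_n$ satisfy $Q(\sigma)=V_n$, and let $\pi$ minimize

$$Q(\pi)+t_n\|\Psi\sigma-\Psi\pi\|^2$$

over $\Pi$. Put $v=\Psi\sigma-\Psi\pi$, $u=u_\pi-t_nv$, and $h=t_n\|v\|$. By (4) and the first-order condition, $\pi$ solves the population linear problem with cost $\langle u,\Psi\rangle$.

Let $z$ maximize $J(u,\cdot)$. Then $\langle u,\Psi\pi\rangle=J(u,z)$ and $\langle u,\Psi\sigma\rangle\ge J_n(u,z)$, so

$$\langle u_\pi,v\rangle\ge t_n\|v\|^2+n^{-1/2}W_n(u,z).$$

By (11) and Lemma 2,

$$\sqrt n\,(V_n-V)\ge\sqrt n\,(Q(\pi)-V)+h^2/\epsilon_n+2W_n(u,z)-\sqrt n\,r_n.\tag{15}$$

The left side is at most $O_P(1)$ by the upper bound, and $|W_n(u,z)|\le B_n(U+h)$. The first two terms on the right are nonnegative, and their sum is thus at most $O_P(1)(1+h)$. This gives first $h=o_P(1)$, and then $Q(\pi)-V=o_P(1)$.

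Since $\Pi$ is compact and both $Q$ and $\pi\mapsto\xi_\pi$ are continuous, the distance from $\xi_\pi$ to $\Xi$ is $o_P(1)$. Points 1 and 3 of Lemma 3 give

$$W_n(u,z)=W_n(\xi_\pi)+o_P(1)\ge\min_\Xi W_n-o_P(1).$$

Inserting this in (15) proves (13). Theorem 4 now follows from point 1 of Lemma 3 and the continuous mapping theorem, since $\varphi_{u_\pi,z^\pi}=\varphi^\pi$ on $\mathcal X_0$. □

## B Auxiliary results

The first lemma combines a standard construction of dyadic cubes in metric spaces (cf. [5]) with the removal of cells of small mass.

**Lemma 4** (Cells of large mass)**.** *Let $\nu$ be a nonzero finite Borel measure on a compact metric space $Z$ of upper box dimension less than $s$. There are nested finite Borel partitions $(\mathcal P_k)_{k\ge0}$ of $Z$, a Borel set $G$ with $\nu(G)>0$, and $c>0$ with the following property. Each $A\in\mathcal P_k$ has diameter at most $2^{2-k}$ and satisfies either $\nu(A\cap G)=0$ or $\nu(A\cap G)\ge c2^{-ks}$.*

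*Proof.* Let $Z_k$ be a maximal $2^{-k}$-separated subset of $Z$, and order it arbitrarily. The dimension bound gives $\sum_k|Z_k|2^{-ks}<\infty$. Assign to each point of $Z_{k+1}$ a parent in $Z_k$ at distance at most $2^{-k}$.

A *branch* is a sequence $(v_k)$ in which $v_k\in Z_k$ is the parent of $v_{k+1}$. It converges to a point within $2^{1-k}$ of $v_k$. Conversely, every $z\in Z$ is the limit of a branch. Indeed, the ancestors $v_k$ of a nearest point to $z$ in $Z_l$ lie within $2^{1-k}$ of $z$, and König's lemma applies as $l\to\infty$.

Assign to $z$ the lexicographically first branch converging to it, and let $\mathcal P_k$ group points according to the entry $v_k$ of this branch. The limits of the branches with a given initial segment form a compact set. Each cell is one such set with finitely many others removed, so it is Borel. The partitions are nested, satisfy the diameter bound, and have $|\mathcal P_k|\le|Z_k|$.

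Choose $c>0$ with $c\sum_k|Z_k|2^{-ks}<\nu(Z)$. List the pairs $(k,A)$ with $A\in\mathcal P_k$ in a sequence in which each occurs infinitely often. Starting from $Z$, go through the list, and delete $A$ from the current set whenever its remaining mass is less than $c2^{-ks}$. Let $G$ be the intersection of the resulting decreasing sequence of sets.

Each pair causes a loss of mass at most once, and that loss is less than $c2^{-ks}$. So $\nu(G)>0$. If $\nu(A\cap G)<c2^{-ks}$, then the remaining mass of $A$ was below this threshold from some step on. In that case $A$ was deleted, and $A\cap G=\emptyset$. □

The second lemma is a one-sided version of the sampling estimate in [23]. For probability measures $\nu,\nu'$ on $\mathcal X$ and a kernel $h$, let

$$|h|_{\nu,\nu'}=\sup_{|g|\le1,\ |g'|\le1}\Big|\iint h(x,x')g(x)g'(x')\,d\nu(x)\,d\nu'(x')\Big|.$$

**Lemma 5** (Sampling a kernel)**.** *If $h\in L^2(\mu_0\otimes\nu')$, then*

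$$\mathbb E|h|_{\hat\mu_{0,n},\nu'}\le|h|_{\mu_0,\nu'}+4n^{-1/2}\|h\|_{L^2(\mu_0\otimes\nu')}.$$

*Proof.* Write $hg'=\int h(\cdot,x')g'(x')\,d\nu'(x')$, so that $|h|_{\nu,\nu'}=\sup_{|g'|\le1}\nu(|hg'|)$. The supremum may be restricted to a countable $L^2(\nu')$-dense family of functions $g'$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Symmetrization and the contraction principle for the 1-Lipschitz map $t\mapsto|t|$ (Theorem 4.12 in [14]) each cost a factor of $2$. Thus

$$\mathbb E\sup_{g'}(\hat\mu_{0,n}-\mu_0)(|hg'|)\le4\,\mathbb E\sup_{g'}\Big|\frac1n\sum_a\varepsilon_a\,hg'(X_a)\Big|=4\,\mathbb E\int\Big|\frac1n\sum_a\varepsilon_ah(X_a,x')\Big|\,d\nu'(x').$$

By the Cauchy-Schwarz inequality, the right side is at most $4n^{-1/2}\|h\|_{L^2(\mu_0\otimes\nu')}$. □
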